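# Order-Optimal Average Consensus on Random Geometric Graphs via Fully Local Node State Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local prediction accelerates distributed average consensus, but its mixing parameter is normally tuned to a global quantity such as the spectral gap. This paper shows that on random geometric graphs no such quantity has to be known or estimated. Each node compares its degree once with those of its neighbors. If its degree is markedly smaller, it runs standard consensus; otherwise it extrapolates with full weight. Two copies of this time-invariant linear recursion are run, and each node outputs their ratio. We consider a static network of $N$ nodes placed uniformly in the unit square or in a smooth planar domain, with a small connectivity radius $r$ satisfying $Nr^2\ge C_0\log N$ for a large constant $C_0$. We prove that, with high probability, the relative error of each recursion after $t$ steps is at most $Ce^{-crt}$. The convergence time is therefore of the order of the network diameter, which is optimal. We also prove that no sequence of polynomial filters in the same weight matrix, chosen independently of the network, has this guarantee, even with unlimited memory. The analysis treats the node states as a wave in a random medium that is absorbed by the low-degree nodes along the boundary.

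**Index Terms**—Average consensus, linear prediction, random geometric graphs, stochastic homogenization.

## I. INTRODUCTION

Average consensus algorithms let every node of a network learn the mean of all measurements by communicating only with its neighbors. Their appeal is that a node needs no picture of the network as a whole. Their weakness is speed. On a random geometric graph with connectivity radius $r$, information can cross the network in order $1/r$ steps, yet the standard iteration takes order $1/r^2$ steps, even with the best symmetric stochastic weights [2], [3].

Aysal, Oreshkin, and Coates [1] proposed mixing the consensus update with a local prediction of the node's future state. They pointed out that this method is fully local only if the mixing parameter can be chosen without global information, and they sought such a choice for random geometric graphs. They obtained one for the memoryless predictor, which cannot beat an optimized weight matrix. For predictors with memory, where their simulations showed large gains, they left the choice open.

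This paper gives a fully local choice that attains the optimal order $1/r$. The mixing parameter is allowed to differ between nodes. It equals one in the interior of the network and zero along its edge.

### A. Related Work

With the right common parameter, one tap of memory replaces the inverse spectral gap in the convergence time by its square root [4], [5]. Further taps do not improve the worst-case rate [7], [8]. Oreshkin *et al.* [5] obtain the parameter from a preliminary network-wide eigenvalue computation. Olshevsky [6] sets it from a common bound on the number of nodes, and obtains the time scale $\sqrt{N\log N}$ on random geometric graphs. Arjevani and Shamir [9] show, in the setting of optimization, that stationary finite-memory methods need such side information to accelerate. The Jacobi iteration of Berthier *et al.* [10] needs only the dimension of the network, but targets the period before the network has mixed. It belongs to the class covered by our Theorem 2.

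Order-optimal averaging is also possible with location information, through lifted Markov chains [11] or path averaging [12], and by electing a leader and building a spanning tree. The order $1/r$ is thus known to be attainable. Our contribution is to attain it by a fixed linear recursion that uses no locations, identifiers, global parameters, or network-wide setup phase.

Several ideas are borrowed. Taking the ratio of two linear iterations comes from push-sum [13], and detecting a boundary from degrees comes from [17]. Boundary damping of waves is classical [14], and Martinec *et al.* [15] use wave absorbers at the ends of a vehicle platoon. Tébou and Zuazua [16] combine boundary damping with numerical viscosity on a uniform one-dimensional grid. Our proof uses a duality argument in the style of Schatz [18] and a Helmholtz estimate from [19], [20]. It also uses regularized correctors, flux potentials, and sensitivity estimates, following Gloria, Neukamm, and Otto [21], [22]. Armstrong and Venkatraman [23] obtain optimal corrector bounds for Poisson clouds of fixed intensity. We need bounds that hold at all locations simultaneously as the degree grows, and we prove them directly.

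### B. Summary of Contributions

We propose a prediction rule that converges to the exact average on every connected graph (Proposition 1). For the uniform planar random geometric graphs of Section II, whose radius exceeds the connectivity threshold by a constant factor, we prove that its convergence time has the optimal order $1/r$ with high probability (Theorem 1). One rule serves every admissible size, density, and shape. We then show that this guarantee is impossible if all nodes apply a common, network-independent sequence of polynomial filters (Theorem 2).

### C. Paper Organization

Section II formulates the problem. Section III describes the algorithm and its convergence on arbitrary connected networks. Section IV presents the results for random geometric graphs, and Section V concludes. Proofs are in the appendices.

## II. PROBLEM FORMULATION

Consider a fixed undirected graph on $N$ nodes with synchronous, noise-free communication. Node $i$ has neighborhood $\mathcal N_i$, degree $d_i$, and measurement $f_i$. The goal is to compute $\bar f=N^{-1}\sum_i f_i$ at every node. We use the lazy Metropolis weights

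$$W_{ij}=\frac1{4\max(d_i,d_j)}\quad(j\in\mathcal N_i),\qquad W_{ii}=1-\sum_{j\in\mathcal N_i}W_{ij},\tag{1}$$

with all other entries zero. Then $\frac12I\preceq W\preceq I$. Put $L=I-W$ and $G=W^{-1}-I$, so that $L\preceq G\preceq2L$.

We call a recursion *fully local* if the coefficients at each node are fixed functions of its own degree and the degrees of its neighbors.

Let $\Omega_0\subset\mathbb R^2$ be the unit square, or a bounded connected domain of unit area with $C^\infty$ boundary. Holes are allowed. The *random geometric graph* has nodes at independent uniform points $X_1,\dots,X_N$ of $\Omega_0$, and joins two nodes whose distance is at most $r$. We assume

$$Nr^2\ge C_0\log N,\qquad r\le r_0,\tag{2}$$

where $C_0$ is a large constant and $r_0$ a small one. Degrees give a node an estimate of $Nr^2$, but a given value of $Nr^2$ is compatible with an exponentially wide range of diameters.

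## III. FULLY LOCAL PREDICTION FOR AN ARBITRARY CONNECTED NETWORK

### A. Prediction With an Absorbing Boundary

After one exchange of degrees, node $i$ sets

$$\alpha_i=\begin{cases}0,&\text{if }d_i<\frac45\max_{j\in\mathcal N_i}d_j,\\1,&\text{otherwise.}\end{cases}\tag{3}$$

Starting from $x_i(0)=f_i$ and $s_i(0)=0$, it computes for $t\ge1$

$$s_i(t)=\sum_jW_{ij}x_j(t-1),\tag{4a}$$

$$x_i^{P}(t)=2s_i(t)-s_i(t-1),\tag{4b}$$

$$x_i(t)=\alpha_ix_i^P(t)+(1-\alpha_i)s_i(t).\tag{4c}$$

This is the mixture of consensus and prediction introduced in [1], with the prediction formed from the last two consensus outputs as in [6].

Write $s^f(t)$ for the vector produced from the data $f$. The nodes also run (4) on the all-ones vector $\mathbf1$ and output

$$\hat x_i(t)=s_i^f(t)/s_i^{\mathbf1}(t),\tag{5}$$

or zero if the denominator vanishes. Each node broadcasts two numbers per step and keeps four state variables.

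### B. Convergence of the Recursion

Let $\mathcal B=\{i:\alpha_i=0\}$, $\alpha=\operatorname{diag}(\alpha_i)$, and $\beta=I-\alpha$. For $t\ge1$, the pair $\xi=(s,v)$ with $s=s(t)$ and $v=\alpha(s(t)-s(t-1))$ evolves by the linear map

$$T(s,v)=(s^+,v^+),\qquad s^+=W(s+v),\qquad v^+=\alpha(s^+-s).\tag{6}$$

Let $\langle\cdot,\cdot\rangle$ be any fixed positive multiple of the standard inner product on $\mathbb C^N$, with norm $\|\cdot\|$. Define

$$|s|_G^2=\langle Gs,s\rangle,\qquad\|\xi\|_*^2=|s|_G^2+\|v\|^2.$$

We only consider vectors $v$ with $\beta v=0$.

*Lemma 1:* The map $T$ preserves $\mathbf1^T(\beta s+v)$. With $h=s^+-s$,

$$\|\xi\|_*^2-\|T\xi\|_*^2=|h|_G^2+2\|\beta h\|^2+\|v^+-v\|^2.\tag{7}$$

*Proposition 1:* On every connected graph with $N\ge2$, $\hat x_i(t)\to\bar f$ for all $i$.

*Proof:* See Appendix A for both statements. ∎

## IV. FULLY LOCAL PREDICTION ON RANDOM GEOMETRIC GRAPHS

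### A. Convergence Rate Analysis

The following is the main result. Here $\|\cdot\|_2$ is the Euclidean norm.

*Theorem 1:* Fix $\Omega_0$ as in Section II and $b\ge1$. There are constants $C_0,r_0,C,c>0$, depending only on $\Omega_0$ and $b$, such that under (2) the following statements hold for all $f$ simultaneously, with probability at least $1-N^{-b}$.

1) For every $t\ge1$,

$$\Big\|\frac{|\mathcal B|}{N}\,s^f(t)-\bar f\mathbf1\Big\|_2\le Ce^{-crt}\|f\|_2.\tag{8}$$

2) If $0<\epsilon<1/2$ and $t\ge Cr^{-1}\log(1/\epsilon)$, then all but $\epsilon N$ nodes satisfy

$$|\hat x_i(t)-\bar f|\le\epsilon N^{-1/2}\|f-\bar f\mathbf1\|_2.$$

3) If $t\ge Cr^{-1}\log N$, then

$$\|\hat x(t)-\bar f\mathbf1\|_2\le Ce^{-crt}\|f-\bar f\mathbf1\|_2.$$

*Proof:* See Appendix E. ∎

The factor $|\mathcal B|/N$ is unknown to the nodes and cancels in (5).

The dependence on $r$ is optimal among all algorithms that move information one hop per step. Take two disjoint closed discs in $\Omega_0$, and compare the data $f=0$ with the indicator of the second disc. Nodes in the first disc cannot distinguish these inputs for order $1/r$ steps. Statement 2) with a small fixed $\epsilon$ therefore cannot hold sooner.

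### B. Necessity of Node-Dependent Prediction

If all nodes use the same data-independent linear predictor, with any memory and any time schedule, their output is $p_t(W)f$ for a polynomial $p_t$ of degree at most $t$. Taking a ratio as in (5) merely normalizes $p_t(1)$ to one.

*Theorem 2:* Fix $\Omega_0$. There are no constants $C_0,r_0,C,c>0$ and polynomials $p_t$ independent of $N$ and $r$, with $\deg p_t\le t$ and $p_t(1)=1$, such that under (2), with probability at least $1-1/N$,

$$\|p_t(W)f-\bar f\mathbf1\|_2\le Ce^{-crt}\|f\|_2\quad\text{for all }f\text{ and }t\ge1.\tag{9}$$

*Proof:* See Appendix F. ∎

### C. Slow Oscillations Reach the Boundary

From now on, except in Appendix F, lengths are measured in units of $r$. Put

$$D=1/r,\qquad n=Nr^2,\qquad\Omega=D\Omega_0.$$

The connectivity radius is then one and the node density is $n$. We take $\langle u,w\rangle=n^{-1}\sum_iu_i\overline{w_i}$, and write $\mathcal E(u,w)=\langle Lu,w\rangle$ and $\mathcal E(u)=\mathcal E(u,u)$. For a region $K$,

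$$\|u\|_K^2=\frac1n\sum_{X_i\in K}|u_i|^2,\qquad\mathcal E_K(u)=\frac1{2n}\sum_{X_i\in K}\sum_jW_{ij}|u_i-u_j|^2.$$

For functions of a continuous variable, $\|\cdot\|$ and $\|\cdot\|_K$ are $L^2$ norms. Let $S$ be the part of $\Omega$ within distance two of $\partial\Omega$.

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants independent of $N$ and $r$. A statement holds *with overwhelming probability* if, for every $b$, it holds with probability at least $1-N^{-b}$ once $C_0$, $r_0$, and the hidden constants are chosen suitably in terms of $b$.

*Lemma 2:* With overwhelming probability, $\mathcal B$ contains every node within distance $1/20$ of $\partial\Omega$ and no node at distance greater than one. Moreover, every node vector $u$, with mean $\bar u$, satisfies

$$\|u-\bar u\mathbf1\|+\sqrt D\,\|u-\bar u\mathbf1\|_S\lesssim D\,\mathcal E(u)^{1/2},\tag{10}$$

$$\|u\|\lesssim D\,\mathcal E(u)^{1/2}+\sqrt D\,\|\beta u\|,\tag{11}$$

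$$\|u\|_S\lesssim\|\beta u\|+\mathcal E(u)^{1/2}.\tag{12}$$

*Proof:* See Appendix B. ∎

The mechanism behind Theorem 1 can be read from (7). An oscillation of frequency $\theta$ loses a fraction of order $\theta^2$ of its energy per step in the interior. This gives the desired rate $1/D$ when $\theta\gtrsim D^{-1/2}$. Slower oscillations must lose their energy on $\mathcal B$, so the disorder of the graph must not trap them away from the boundary. The next result excludes such trapping.

*Proposition 2:* Fix $c_1\in(0,1)$. The following holds with overwhelming probability, with constants depending on $c_1$. Let $c_1/D\le\theta\le D^{-1/2}$, and let $u$ be a real node vector with $\|u\|=1$ and $\mathcal E(u)\le100\theta^2$. Then there is a real node vector $w$ with

$$\mathcal E(w)^{1/2}+\theta\|w\|\lesssim D,\qquad\theta\|w\|_S\lesssim\sqrt D,\tag{13}$$

$$\big|\langle(L-\theta^2)u,w\rangle-1\big|\lesssim\sqrt D\,(\theta+\|\beta u\|).\tag{14}$$

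*Proof:* See Appendices C and D. ∎

## V. CONCLUDING REMARKS

On uniform planar random geometric graphs satisfying (2), predictor-based consensus can be both fully local and order-optimal. A common mixing parameter has to supply damping of order $r$, and so has to know $r$. Under rule (3) the boundary nodes supply the damping, and they automatically make up a fraction of order $r$ of the network.

The constants have not been optimized. In particular, the theorem does not cover the value $C_0=1$ used in the simulations of [1]. We claim no acceleration on general graphs. Nonuniform densities, higher dimensions, and failing links remain to be studied.

## APPENDIX A
## PROOFS OF LEMMA 1 AND PROPOSITION 1: CONVERGENCE ON CONNECTED GRAPHS

Since $\mathbf1^TW=\mathbf1^T$, we have $\mathbf1^T(\beta s^++v^+)=\mathbf1^T(s^+-\alpha s)=\mathbf1^T(\beta s+v)$. Multiplying $s^+=W(s+v)$ by $W^{-1}$ gives

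$$Gs^++\beta h+(v^+-v)=0.\tag{15}$$

Pair this with $h$, and note that $\langle v^+-v,h\rangle=\langle v^+-v,v^+\rangle$. The identities

$$2\operatorname{Re}\langle Gs^+,h\rangle=|s^+|_G^2-|s|_G^2+|h|_G^2,$$

$$2\operatorname{Re}\langle v^+-v,v^+\rangle=\|v^+\|^2-\|v\|^2+\|v^+-v\|^2$$

then yield (7).

Suppose the graph is connected and $\mathcal B\ne\emptyset$. Then $\|\cdot\|_*$ is a Hilbert norm on the invariant subspace

$$\mathcal X=\{(s,v):\ \beta v=0,\ \mathbf1^T(\beta s+v)=0\}.$$

If the right side of (7) vanishes, then $h$ is constant and zero on $\mathcal B$. Hence $h=0$ and $v=v^+=0$, and (15) gives $\|\xi\|_*=0$. Thus $T$ is a strict contraction on $\mathcal X$. The conserved quantity equals $N\bar f$ at $t=1$, and $(\mathbf1,0)$ is a fixed point. Therefore $s^f(t)\to(N/|\mathcal B|)\bar f\mathbf1$.

If $\mathcal B=\emptyset$, diagonalize $W$. An eigenvalue $\lambda<1$ gives the characteristic polynomial $z^2-2\lambda z+\lambda$, whose roots have modulus $\sqrt\lambda<1$. Hence $s^f(t)=t\bar f\mathbf1+o(1)$. In both cases (5) converges to $\bar f$. ∎

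## APPENDIX B
## PROOF OF LEMMA 2: GEOMETRY OF THE RANDOM GRAPH

*Embedding in a torus.* Let $\mathbb T$ be a square torus whose side $\Lambda\asymp D$ is a power of two, large enough to contain the $2D$-neighborhood of $\Omega$. Place $N'=\lceil n\Lambda^2\rceil$ independent uniform points in $\mathbb T$. The number that fall in $\Omega$ is binomial with mean $N+O(1)$, so it equals $N$ with probability $\gtrsim N^{-1/2}$. Given this event, the points in $\Omega$ have the required law. Statements that hold on $\mathbb T$ with overwhelming probability therefore remain so after conditioning. Note that $\Lambda\lesssim\sqrt N$.

Divide $\mathbb T$ into grid squares of side $\delta_0$, a sufficiently small absolute dyadic constant. Call a configuration *regular* if each square holds $(1\pm\delta_0)n\delta_0^2$ points. By Chernoff's bound and (2), regularity holds with overwhelming probability. All the consequences of regularity used below persist when one point is deleted.

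*The set $\mathcal B$.* In a regular configuration, $d_i/n$ is within $0.01$ of the area of the intersection of $\Omega$ with the unit disc about $X_i$. Thus $d_i\asymp n$, and $W_{ij}\asymp1/n$ on edges. For a node at distance greater than one from $\partial\Omega$, this area takes its largest value $\pi$, so the node is not in $\mathcal B$.

For a node within $1/20$ of $\partial\Omega$, the area is at most $1.68$ when $r_0$ is small. This node has a neighbor at distance at least $0.65$ from $\partial\Omega$. To find one, move $0.68$ along the inward normal, or in the square move $0.68$ inward in both coordinates, and take a node within $0.03$ of the resulting point. The neighbor's disc loses area at most $0.74$, so its area is at least $2.40$. Since $1.69<\frac45\cdot2.39$, the original node is in $\mathcal B$. In particular, $|\mathcal B|\asymp nD$.

*Interpolation.* Fix a smooth radial function $\rho\ge0$ of integral one that is positive exactly on $|x|<1/40$. For the graph in $\Omega$, or the graph in $\mathbb T$, define

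$$\mathcal Iu(x)=\frac{\sum_ju_j\rho(x-X_j)}{\sum_j\rho(x-X_j)},$$

with value zero if the denominator vanishes. In a regular configuration the denominator is $\asymp n$. For $|x-X_i|\le1/2$, the Cauchy–Schwarz inequality gives

$$|\mathcal Iu(x)-u_i|^2+|\nabla\mathcal Iu(x)|^2\lesssim\sum_jW_{ij}|u_i-u_j|^2.\tag{16}$$

Let $K^+$ be the $1/40$-neighborhood of a region $K$, within $\Omega$ or $\mathbb T$. Jensen's inequality, and averaging (16) over $i$ and $x$, give

$$\|\mathcal Iu\|_K\lesssim\|u\|_{K^+},\qquad\|\nabla\mathcal Iu\|_K^2\lesssim\mathcal E_{K^+}(u),\qquad\|u\|_K\lesssim\|\mathcal Iu\|_{K^+}+\mathcal E_K(u)^{1/2}.\tag{17}$$

Since $\mathcal I$ preserves constants, (17) transfers Poincaré inequalities on discs, on annuli, and on $\Omega$ to the graph.

For a strip $K$ of fixed width along $\partial\Omega$, integration across the strip gives

$$\|F\|_K\lesssim\|F\|_{\partial\Omega}+\|\nabla F\|,\qquad\|F\|_{\partial\Omega}\lesssim\|F\|_K+\|\nabla F\|.\tag{18}$$

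Apply these to $F=\mathcal Iu$, with widths $3$ and $1/40$ respectively. Together with (17), this proves (12).

The rescaled Poincaré and trace inequalities read

$$\|F-\bar F\|+\sqrt D\,\|F-\bar F\|_{\partial\Omega}\lesssim D\|\nabla F\|.$$

With (17) and (18), they give (10) with the mean $\bar F$ in place of $\bar u$. It follows that $|\bar u-\bar F|\lesssim\mathcal E(u)^{1/2}$, which gives (10) itself. Finally, $\sqrt D\,|\bar u|\lesssim\|\beta u\|+\|u-\bar u\mathbf1\|_S$, and (11) follows from (10). ∎

## APPENDIX C
## CORRECTORS FOR THE RANDOM GEOMETRIC GRAPH

In this appendix, $W$, $L$, $\mathcal E$, and $\mathcal I$ refer to the graph on $\mathbb T$, and $X_i-X_j$ is the shortest displacement on the torus.

Let $\ell\in[1,\Lambda]$ be a power of two. The *corrector* $\phi=\phi^\ell$, with values in $\mathbb R^2$, solves

$$\ell^{-2}\phi_i+\sum_jW_{ij}\chi_{ij}=0,\qquad\chi_{ij}=X_i-X_j+\phi_i-\phi_j.\tag{19}$$

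The matrix $(I+\ell^2L)^{-1}$ is stochastic, so $|\phi_i|\le\ell^2$ for every configuration. Put

$$A_\ell=1+\max_{i,\,j\in\mathcal N_i}|\chi_{ij}|,\qquad q_i=\frac12\sum_jW_{ij}\chi_{ij}(X_i-X_j)^T.$$

By the symmetries of the torus, $\mathbb E\,q_1=aI$ for a number $a=a_\ell$. Define

$$Q(x)=\frac1n\sum_i(q_i-aI)\rho(x-X_i),\qquad P=(\ell^{-2}-\Delta)^{-1}Q,$$

$$Y=(\mathcal I\phi,\ \nabla P,\ P/\ell),\qquad Z=\rho*Y.$$

Translation invariance gives $\mathbb EQ=0$. Reflection through $x$ reverses the sign of $\mathcal I\phi(x)$. Hence $\mathbb EZ=0$.

Let $m$ be the function equal to $1+\|Z\|_K$ on each dyadic unit square $K$.

*Proposition 3:* We have $a_\ell\asymp1$. With overwhelming probability, for all $\ell$,

$$A_\ell\lesssim1,\qquad|\phi_i|\lesssim m(X_i),\qquad\|mF\|\lesssim\|F\|+\ell\|\nabla F\|\quad\text{for all }F\in H^1(\mathbb T).\tag{20}$$

We first bound $a$. Pairing (19) with $\phi$ gives

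$$\frac1n\sum_i\operatorname{tr}q_i=\frac1{2n}\sum_{i,j}W_{ij}|\chi_{ij}|^2+\ell^{-2}\|\phi\|^2.\tag{21}$$

By Cauchy–Schwarz, the left side is at most $C\Lambda$ times the square root of the right side. Both sides therefore lie in $[0,C^2\Lambda^2]$.

In a regular configuration, average $\chi_{ij}$ over $j$ in a grid square and $i$ in the next square to the right. Along a closed row these averages add up to $(\Lambda,0)$, because the terms in $\phi$ cancel. Each such pair of squares carries $\gtrsim n^2$ edges. Cauchy–Schwarz and summation over the rows show that (21) is $\gtrsim\Lambda^2$. Taking expectations gives $a\asymp1$.

The rest of the proof requires three lemmas. The first uses Widman's hole-filling argument [25].

*Lemma 3:* There is $\kappa>0$ such that, in a regular configuration, every real node vector $v$ satisfies

$$|v_i-v_j|\lesssim\ell^{-\kappa}\big(\|v\|_\infty+\ell^2\|Lv\|_\infty\big)\quad\text{for all }j\in\mathcal N_i.$$

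*Proof:* Normalize the bracket to one. We may assume that $\ell$ is large. Let $e(R)=\mathcal E_{B_R}(v)$, where $B_R$ is the ball of radius $R$ about $X_i$. The identity

$$\mathcal E(\zeta v)=\langle Lv,\zeta^2v\rangle+\frac1{2n}\sum_{k,l}W_{kl}v_kv_l(\zeta_k-\zeta_l)^2,$$

with a cutoff $\zeta$ at scale $\ell$, gives $e(\ell)\lesssim1$.

For $10\le R\le\ell/10$, take a cutoff $\zeta$ equal to one on $B_{2R}$ and zero outside $B_{3R}$, with slope at most $1/R$. Let $v_0$ be the mean of $v$ on $B_{3R+1}\setminus B_{2R-1}$. Expand $\langle Lv,\zeta(v-v_0)\rangle$ as a sum over edges and use the Poincaré inequality on this annulus. The result is

$$e(R)\le C(R/\ell)^2+C\big(e(4R)-e(R)\big).$$

Thus $e(R)\le\vartheta e(4R)+(R/\ell)^2$ for a constant $\vartheta\in[1/2,1)$. Iteration gives $e(10)\lesssim\ell^{-2\kappa}$ for some $\kappa\in(0,1)$.

The off-diagonal row sums of $W$ are $\asymp1$. Hence $v_i$ and $v_j$ are each within $O(\ell^{-2})$ of a weighted mean of their neighbors, with weights $O(1/n)$. By the Poincaré inequality on $B_3$, these two means differ by $O(e(10)^{1/2})$. ∎

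Write $\|F\|_\ell^2=\|\nabla F\|^2+\ell^{-2}\|F\|^2$ for functions, and $\|v\|_\ell^2=\mathcal E(v)+\ell^{-2}\|v\|^2$ for node vectors. The number $a$ is held fixed when a point is added or removed.

*Lemma 4:* Fix $N'-1$ points and a number $A\ge1$. Let $\mathcal Y$ be the set of positions $y$ whose addition gives a regular configuration with $A_\ell\le A$, and let $\delta_yY$ be the resulting change in $Y$. Then, for $y\in\mathcal Y$ and for every linear functional $\Gamma$ of norm one with respect to $\|\cdot\|_\ell$,

$$\|\delta_yY\|_\ell\lesssim A/n,\qquad\int_{\mathcal Y}|\Gamma(\delta_yY)|^2\,dy\lesssim(A/n)^2.\tag{22}$$

*Proof:* A superscript $y$ denotes a quantity after the addition. Pairing (19) with a cutoff at scale $\ell$ shows that the corresponding weighted mean of $\phi^y$ is $O(A\ell)$. Since $\phi^y$ changes by at most $A$ along an edge, $|\phi^y|\lesssim A\ell$ everywhere.

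On the old nodes, $u^y=\phi^y-\phi$ satisfies $(L+\ell^{-2})u^y=g^y$, where $L$ belongs to the old graph and

$$g_i^y=-\sum_{j\text{ old}}(W_{ij}^y-W_{ij})\chi^y_{ij}-W_{iy}^y\chi^y_{iy}.$$

An old edge weight changes only if one of its ends is adjacent to $y$, and then by $O(n^{-2})$. Hence $|g_i^y|\lesssim A/n$, and $g_i^y=0$ unless $|X_i-y|\le2$. By the antisymmetry of $\chi^y$ and by (19) at the new node,

$$\sum_ig_i^y=-\ell^{-2}\phi_y^y=O(A/\ell).$$

Subtract a local mean from a test vector $v$ and apply the Poincaré inequality. With $B(y,3)$ the ball of radius three about $y$, this gives

$$|\langle g^y,v\rangle|\lesssim\frac An\Big(\mathcal E_{B(y,3)}(v)+\ell^{-2}\|v\|_{B(y,3)}^2\Big)^{1/2}.$$

The expression in parentheses has integral $O(\|v\|_\ell^2)$ over $y$. For $\mu\in L^2(\mathcal Y)$, take first $v=u^y$ and then $v=\int\mu(y)u^y\,dy$. We obtain

$$\|u^y\|_\ell\lesssim\frac An,\qquad\Big\|\int_{\mathcal Y}\mu(y)u^y\,dy\Big\|_\ell\lesssim\frac An\|\mu\|.\tag{23}$$

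The change in $\mathcal I\phi$ at $x$ is $\mathcal Iu^y(x)$ plus the remainder

$$\frac{\rho(x-y)\big(\phi_y^y-\mathcal I\phi^y(x)\big)}{\rho(x-y)+\sum_{j\text{ old}}\rho(x-X_j)},$$

where $\mathcal I$ uses only the old nodes. This remainder and its gradient are $O(A/n)$. The change in $Q$ is

$$\frac1{2n}\sum_{i,j\text{ old}}W_{ij}(u_i^y-u_j^y)(X_i-X_j)^T\rho(x-X_i)$$

plus a remainder of size $O(A/n)$.

Both remainders vanish outside $B(y,3)$. By Young's inequality they obey the bounds (23), the first in $\|\cdot\|_\ell$ and the second in $L^2$. The two main terms are images of $u^y$ under linear maps that do not depend on $y$ and are bounded into the same norms.

Plancherel's identity gives $\|(\nabla P,P/\ell)\|_\ell=\|Q\|$. Thus (23) also holds with $\delta_yY$ in place of $u^y$, and (22) follows by duality. ∎

*Lemma 5:* Let $0\le p\le2$, and suppose that with overwhelming probability $A_\ell\lesssim\ell^p$ for all $\ell$. Then, with overwhelming probability, for all $\ell$ and all dyadic squares $K$ of side $R\in[1,\ell]$,

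$$\|Z\|_K\lesssim\ell^pR\sqrt{\log(2\ell/R)}.\tag{24}$$

*Proof:* For every $F\in H^1(\mathbb T)$,

$$\|\rho*F\|_\infty^2\lesssim\log(2\ell)\|F\|_\ell^2,\qquad\|\rho*F\|_K^2\lesssim R^2\log(2\ell/R)\|F\|_\ell^2.\tag{25}$$

For the second bound, split the Fourier series at frequency $1/R$. The high part has $L^2$ norm at most $R\|\nabla F\|$. The low part is bounded pointwise by Cauchy–Schwarz and the estimate

$$\Lambda^{-2}\sum_{|\omega|\le1/R}(|\omega|^2+\ell^{-2})^{-1}\lesssim\log(2\ell/R).$$

The first bound follows in the same way from the rapid decay of $\hat\rho$.

Let $\mathcal G$ be the event that the configuration is regular and $A_\ell\le A:=C\ell^p$. Put $J=AR\sqrt{\log(2\ell/R)}$. Let $\mathbb E_k$ denote expectation given the first $k$ points, and let $Z^{(k)}$ be computed without point $k$. Since $\mathbb EZ=0$,

$$Z=\sum_{k=1}^{N'}(\mathbb E_k-\mathbb E_{k-1})(Z-Z^{(k)}).$$

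Replace the $k$th term by the martingale difference

$$M_k=(\mathbb E_k-\mathbb E_{k-1})\big[(Z-Z^{(k)})1_{\mathcal G}\big].$$

The bound $|\phi|\le\ell^2$ gives $\|Z\|+\|Z^{(k)}\|\lesssim N^3$ for every configuration. The replacement therefore changes the sum by $O(N^4\Pr(\mathcal G^c))$ in expected norm. By Markov's inequality, the change is at most one with overwhelming probability.

Integrate first over the position of point $k$, and use (22), (25), and $N'/\Lambda^2\asymp n$. For any unit vectors $F_k\in L^2(K)$ determined by the first $k-1$ points, we obtain the deterministic bounds

$$\|M_k\|_K\lesssim\frac Jn,\qquad\sum_k\mathbb E_{k-1}\langle M_k,F_k\rangle_K^2\lesssim\frac{J^2}n,$$

$$\sum_k\mathbb E_{k-1}\|M_k\|_K^2\lesssim\frac{A^2R^2\log(2\ell)}n\lesssim J^2.$$

The last line applies (22) to the functionals $F\mapsto(\rho*F)(x)$ and integrates over $x\in K$. Its final step uses $n\ge\log N$.

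Let $S_k=M_1+\dots+M_k$ and $\psi_k=(J^2+\|S_k\|_K^2)^{1/2}$. Concavity of the square root gives

$$\psi_k-\psi_{k-1}\le\tau_k:=\frac{\langle S_{k-1},M_k\rangle_K}{\psi_{k-1}}+\frac{\|M_k\|_K^2}{2J}.$$

The preceding bounds give $|\tau_k|\lesssim J/n$, $\sum_k\mathbb E_{k-1}\tau_k\lesssim J$, and $\sum_k\mathbb E_{k-1}\tau_k^2\lesssim J^2/n$.

Freedman's inequality [26] states that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $x$ with probability at most $\exp(-x^2/(2V+2Bx))$. Apply it to $\sum_k(\tau_k-\mathbb E_{k-1}\tau_k)$. For large $\lambda$ we get $\Pr(\psi_{N'}>\lambda J)\le e^{-c\lambda n}$. A union bound over the $O(N^2)$ choices of $\ell$ and $K$ completes the proof. ∎

*Proof of Proposition 3:* The hypothesis of Lemma 5 holds with $p=2$. Suppose it holds for some $p$. On the unit square $K$ containing $X_i$, the function $\rho*\mathcal I\phi$ is within $O(A_\ell)$ of $\phi_i$. Hence

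$$|\phi_i^\ell|\lesssim A_\ell+\|Z\|_K\lesssim\ell^p\sqrt{\log(2\ell)}.\tag{26}$$

The difference $v=\phi^{2\ell}-\phi^\ell$ solves $(L+(2\ell)^{-2})v=\frac34\ell^{-2}\phi^\ell$. Therefore $\|v\|_\infty+\ell^2\|Lv\|_\infty\lesssim\|\phi^\ell\|_\infty$, and Lemma 3 gives

$$A_{2\ell}\le A_\ell+C\ell^{p-\kappa}\sqrt{\log(2\ell)}.$$

Summing over scales shows that the hypothesis holds with $\max(p-\kappa/2,0)$ in place of $p$. After a bounded number of repetitions it holds with $p=0$. Together with (26), this proves the first two claims in (20).

By (24), the mean of $m^2$ on each dyadic square of side $2^{-j}\ell$ is $O(j+1)$. This remains true for sides below one, because $m$ is constant on unit squares. Let $F_j$ be obtained by averaging $F$ on the squares of side $2^{-j}\ell$. Then $\|mF_0\|\lesssim\|F\|$, and the Poincaré inequality gives

$$\|m(F_{j+1}-F_j)\|\lesssim\sqrt{j+2}\;2^{-j}\ell\|\nabla F\|.$$

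Summation over $j\ge0$ proves the last claim. ∎

## APPENDIX D
## PROOF OF PROPOSITION 2: CONSTRUCTION OF THE TEST VECTOR

We use the following published estimate. For $k\ge k_0>0$ and $g\in L^2(\Omega_0)$, the impedance problem

$$-\Delta\varphi-k^2\varphi=g\ \text{ in }\Omega_0,\qquad\partial_\nu\varphi=\mathrm ik\varphi\ \text{ on }\partial\Omega_0,$$

where $\nu$ is the outward normal, has a unique solution in $H^1(\Omega_0)$. It satisfies

$$\|\nabla\varphi\|+k\|\varphi\|\le C(\Omega_0,k_0)\|g\|.\tag{27}$$

See [19, Prop. 8.1.4] for the square and [20, Th. 1.8] for smooth domains.

*Lemma 6:* If $g\in H^1(\Omega_0)$, then for $0\le j\le3$,

$$\|\varphi\|_{H^j}\lesssim k^{j-1}\big(\|g\|+k^{-1}\|\nabla g\|\big),\qquad\|\nabla\varphi\|_{\partial\Omega_0}+k\|\varphi\|_{\partial\Omega_0}\lesssim\|g\|.$$

*Proof:* Choose a real smooth function $\psi$ with $\partial_\nu\psi=1$ on the boundary. For the square, take the squared distance to its center. Then $v=e^{-\mathrm ik\psi}\varphi$ has zero normal derivative, and

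$$\Delta v=e^{-\mathrm ik\psi}\big(-g-2\mathrm ik\nabla\psi\cdot\nabla\varphi-(k^2+k^2|\nabla\psi|^2+\mathrm ik\Delta\psi)\varphi\big).$$

The Neumann estimate $\|v\|_{H^{j+2}}\lesssim\|\Delta v\|_{H^j}+\|v\|$ holds for $j=0,1$. It is standard on smooth domains and follows by even reflection on the square. Starting from (27), apply it with $j=0$ and then with $j=1$. This gives the Sobolev bounds.

The imaginary part of Green's identity gives $k\|\varphi\|_{\partial\Omega_0}^2\le\|g\|\|\varphi\|$. Hence $k\|\varphi\|_{\partial\Omega_0}\lesssim\|g\|$. Finally, the divergence of Rellich's vector field

$$\big(|\nabla\varphi|^2-k^2|\varphi|^2\big)\nabla\psi-2\operatorname{Re}\big((\nabla\psi\cdot\nabla\overline\varphi)\nabla\varphi\big)$$

is $O(|\nabla\varphi|^2+k^2|\varphi|^2+|g||\nabla\varphi|)$ pointwise. Integrating gives

$$\|\nabla\varphi\|_{\partial\Omega_0}^2\lesssim\|g\|^2+\|g\|\,\|\nabla\varphi\|_{\partial\Omega_0},$$

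which proves the remaining bound. ∎

We now work on the events of Lemma 2 and Proposition 3. A tilde marks the weights, energy, and interpolation of the torus graph. Let $\ell$ be the largest power of two not exceeding $\min(1/\theta,\Lambda)$, so that $\ell\asymp1/\theta$.

*Step 1: A continuum test function.* Let $F=\mathcal Iu$ on $\Omega$. By (17), $\|F\|\lesssim1$ and $\|\nabla F\|\lesssim\theta$. Apply Lemma 6 with

$$k=\theta D/\sqrt a,\qquad g(x)=D^2F(Dx)/a.$$

Here $k\gtrsim c_1$ and $\|g\|+k^{-1}\|\nabla g\|\lesssim D$.

Extend $\operatorname{Re}\varphi$ to the plane by Stein's extension operator, which is bounded on every $H^j$. Multiply by a fixed cutoff equal to one on $\Omega_0$ and supported within distance one of it. Dilate by $D$ and convolve with $\rho$. Call the resulting function $V$, and regard it as a function on $\mathbb T$. Then

$$-a\Delta V-\theta^2V=\rho*F\quad\text{on }\Omega\setminus S.\tag{28}$$

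Put $H_j(x)=\sup_{|x'-x|\le3}|\nabla^jV(x')|$. Each $H_j(x)$ is bounded by a constant times the local $L^2$ norm of the corresponding derivative before convolution. Lemma 6 therefore gives

$$\|H_j\|\lesssim D\theta^{j-1}\quad(0\le j\le3).\tag{29}$$

Since $|\nabla H_j|\lesssim H_{j+1}$, the last bound in (20) gives

$$\|mH_j\|\lesssim D\theta^{j-1}\quad(0\le j\le2).\tag{30}$$

Let $S'$ be the two-sided strip of points within distance four of $\partial\Omega$. The boundary estimate of Lemma 6 and (18) give

$$\|H_1\|_{S'}+\theta\|H_0\|_{S'}\lesssim\sqrt D+\theta D\lesssim\sqrt D.\tag{31}$$

*Step 2: The test vector.* On all torus nodes, set

$$p_i=\nabla V(X_i),\qquad w_i=V(X_i)+\phi_i\cdot p_i.$$

For an edge, write $p_{ij}=(p_i+p_j)/2$. Taylor's formula and (20) give

$$w_i-w_j=\chi_{ij}\cdot p_{ij}+O\Big(m(X_i)\sup_{|x-X_i|\le1}|\nabla^2V(x)|\Big).\tag{32}$$

Each unit square holds $O(n)$ nodes, so node norms of these local suprema are controlled by (29)–(31). This gives

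$$\|w\|\lesssim\|H_0\|+\|mH_1\|\lesssim D/\theta,\qquad\tilde{\mathcal E}(w)^{1/2}\lesssim\|H_1\|+\|mH_2\|\lesssim D,$$

$$\theta\|w\|_S+\tilde{\mathcal E}_S(w)^{1/2}\lesssim\sqrt D+\theta D\lesssim\sqrt D.\tag{33}$$

Since $W_{ij}\asymp\tilde W_{ij}$ on edges inside $\Omega$, the restriction of $w$ to $\Omega$ satisfies (13).

*Step 3: Passing to the torus.* Let $U$ be the extension of $u$ by zero, and put

$$E=\sqrt D\,(\theta+\|u\|_S).$$

All errors below will be $O(E)$. We have $\tilde{\mathcal E}(U)^{1/2}\lesssim\theta+\|u\|_S$ and $\theta D\le\sqrt D$. Hence

$$\theta D\big(\theta+\tilde{\mathcal E}(U)^{1/2}\big)\lesssim E.\tag{34}$$

If an edge leaves $\Omega$, or has different weights in the two graphs, then its ends in $\Omega$ lie in $S$. By (33),

$$\mathcal E(u,w)=\tilde{\mathcal E}(U,w)+O(E).\tag{35}$$

Insert (32) into $\tilde{\mathcal E}(U,w)$. The remainder contributes $O(\tilde{\mathcal E}(U)^{1/2}\|mH_2\|)=O(E)$. In the main term use

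$$(U_i-U_j)p_{ij}=(U_ip_i-U_jp_j)-\tfrac12(U_i+U_j)(p_i-p_j).$$

By (19), the first part contributes

$$-\frac1{n\ell^2}\sum_iU_i\,\phi_i\cdot p_i=O(\theta^2\|mH_1\|)=O(E).$$

In the second part, $\chi_{ij}\cdot(p_i-p_j)$ is symmetric in $i$ and $j$, so $(U_i+U_j)/2$ may be replaced by $U_i$. Replacing $p_i-p_j$ by $\nabla^2V(X_i)(X_i-X_j)$ then costs $O(\|H_3\|)=O(E)$. Writing a colon for the entrywise inner product of matrices, we obtain

$$\tilde{\mathcal E}(U,w)=-\frac1n\sum_iU_i\,q_i:\nabla^2V(X_i)+O(E).\tag{36}$$

*Step 4: Replacing $q_i$ by its mean.* Let $\hat U=\tilde{\mathcal I}U$ and $\Psi=\hat U\,\nabla^2V$. By (16) and $|q_i|\lesssim1$,

$$\frac1n\sum_iU_i(q_i-aI):\nabla^2V(X_i)=\frac1n\sum_i(q_i-aI):(\rho*\rho*\Psi)(X_i)+O\big(\tilde{\mathcal E}(U)^{1/2}\|H_2\|+\|H_3\|\big).$$

The error is $O(E)$. The sum on the right equals $\int(\rho*Q):\Psi$, and $\rho*Q=(\ell^{-2}-\Delta)(\rho*P)$. Integrate by parts, and apply Cauchy–Schwarz on each unit square. The absolute value of the integral is at most a constant times

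$$\int|Z|\big(|\nabla\Psi|+|\Psi|/\ell\big)\lesssim\|mH_2\|\big(\|\nabla\hat U\|+\|\hat U\|/\ell\big)+\|m\hat U\|\,\|H_3\|.$$

By (17) and (20), $\|m\hat U\|\lesssim1+\ell\,\tilde{\mathcal E}(U)^{1/2}$. The right side is thus $O(E)$ by (29), (30), and (34).

*Step 5: Conclusion.* In $\theta^2\langle u,w\rangle$, replacing $w_i$ by $V(X_i)$ costs $O(\theta^2\|mH_1\|)=O(E)$. Combining this with (35), (36), and Step 4 gives

$$\langle(L-\theta^2)u,w\rangle=\frac1n\sum_{X_i\in\Omega}u_i\,(-a\Delta V-\theta^2V)(X_i)+O(E).$$

By (29), the nodes in $S$ contribute $O(\theta D\|u\|_S)=O(E)$. By (28) and (16), the other nodes contribute $1-\|u\|_S^2+O(\theta)=1+O(E)$. Finally, (12) gives $E\lesssim\sqrt D(\theta+\|\beta u\|)$. This proves (14). ∎

## APPENDIX E
## PROOF OF THEOREM 1: THE OPTIMAL CONVERGENCE RATE

Work on the events of Lemma 2 and Proposition 3. The graph is connected by (10), and $\mathcal B\ne\emptyset$. Thus $T$ is a contraction on the Hilbert space $(\mathcal X,\|\cdot\|_*)$ of Appendix A.

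*Step 1: A resolvent bound.* We claim that, for a small constant $\eta>0$,

$$\|T\xi-z\xi\|_*\ge(\eta/D)\|\xi\|_*\quad\text{for all }\xi\in\mathcal X\text{ and }|z|=1.\tag{37}$$

Suppose instead that $\|\xi\|_*=1$ and that $(e_1,e_2)=T\xi-z\xi$ has norm less than $\varepsilon=\eta/D$. By (7),

$$|h|_G^2+2\|\beta h\|^2+\|v^+-v\|^2\le2\varepsilon.\tag{38}$$

In particular, $\|T\xi-\xi\|_*\le\sqrt{2\varepsilon}$. Also $\|h\|^2=\|v^+\|^2+\|\beta h\|^2\le2$.

Put $\sigma=1-\bar z$ and $\theta=|\sigma|$. Then

$$\theta\le\varepsilon+\sqrt{2\varepsilon}\le2\sqrt{\eta/D},\qquad1-\varepsilon\le\|T\xi\|_*\le|s^+|_G+\|h\|.\tag{39}$$

We have $s=\bar z(s^+-e_1)$ and $v=\bar z(\alpha h-e_2)$. Substituting into the definition of $h$ and into (15) gives

$$h=\sigma s^++\bar ze_1,\qquad Gs^++\beta h+\sigma\alpha h=-\bar ze_2.\tag{40}$$

Hence $|h|_G\le\theta+\varepsilon$. Eliminating $s^+$ gives

$$Gh+\sigma\beta h+\sigma^2\alpha h=\bar z(Ge_1-\sigma e_2).\tag{41}$$

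*Case 1: $\theta<c_1/D$.* Pair the second equation in (40) with $s^+$ minus its mean, and use (10). Apply (11) to $h$. The result is

$$|s^+|_G+\|h\|\le C\big(D(\theta+\varepsilon)+\sqrt{D\varepsilon}\big)\le C(c_1+2\sqrt\eta),$$

with $C$ independent of $c_1$. Fix $c_1\in(0,1)$ so that $Cc_1\le1/4$. For small $\eta$, this contradicts (39).

*Case 2: $\theta\ge c_1/D$.* Take $\eta\le\min(c_1,1/4)$, so that $\varepsilon\le\theta\le D^{-1/2}$ and $|h|_G\le2\theta$. Pairing (41) with $h$ gives

$$|h|_G^2\le\theta^2\|h\|^2+5\theta\varepsilon.$$

By (40), $\theta|s^+|_G\le|h|_G+\varepsilon$. Therefore $|s^+|_G\le\|h\|+4\sqrt{\eta/c_1}$, and (39) gives $\|h\|\ge1/3$ for small $\eta$.

The real or the imaginary part of $h$ thus has norm at least $1/5$. Normalize it to obtain a real unit vector $u$ with $\mathcal E(u)\le100\theta^2$ and $\|\beta u\|\le5\sqrt\varepsilon$. Proposition 2 supplies a real vector $w$ satisfying (13) and

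$$|\langle(L-\theta^2)h,w\rangle|\ge\tfrac15(1-C\sqrt\eta).\tag{42}$$

On the other hand, multiply (41) by $W$, and use $WG=L$ and $\alpha=I-\beta$:

$$Lh+\sigma^2Wh=(\sigma^2-\sigma)W\beta h+\bar z(Le_1-\sigma We_2).$$

Since $\sigma^2=-\bar z\theta^2$ and $\|Lh\|\le2\theta$, we have $\|\sigma^2Wh+\theta^2h\|\lesssim\theta^3$. The vector $W\beta h$ is supported in $S$. Hence (13), (38), and (39) give

$$|\langle(L-\theta^2)h,w\rangle|\lesssim\theta^3\|w\|+\theta\sqrt\varepsilon\,\|w\|_S+\varepsilon\big(\mathcal E(w)^{1/2}+\theta\|w\|\big)\lesssim\theta^2D+\sqrt{\varepsilon D}+\varepsilon D\lesssim\sqrt\eta.$$

For small $\eta$, this contradicts (42). The claim (37) is proved.

*Step 2: Decay in time.* We use a discrete form of an argument of Wei [27]. For an integer $M\ge1$ and $\xi\in\mathcal X$, let

$$y_t=\min(t,2M-t)\,T^t\xi\quad(0\le t\le2M),$$

and let $y_t=0$ otherwise. At most $2M$ of the vectors $y_{t+1}-Ty_t$ are nonzero, and each has norm at most $\|\xi\|_*$. Contractivity, Parseval's identity, and (37) give

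$$\tfrac23M^3\|T^{2M}\xi\|_*^2\le\sum_t\|y_t\|_*^2\le(D/\eta)^2\,2M\|\xi\|_*^2.$$

With $M=\lceil4D/\eta\rceil$, the operator norm of $T^{2M}$ on $\mathcal X$ is at most $1/2$. Therefore $\|T^t\xi\|_*\le2e^{-ct/D}\|\xi\|_*$ for all $t$.

*Step 3: The consensus error.* Let $(s,v)\in\mathcal X$. The constraint defining $\mathcal X$ gives

$$|\bar s|\,|\mathcal B|/n\le\|\beta\mathbf1\|\,\|s-\bar s\mathbf1\|_S+\|\mathbf1\|\,\|v\|.$$

Here $|\mathcal B|/n=\|\beta\mathbf1\|^2\asymp D$ and $\|\mathbf1\|=D$. By (10), $|\bar s|\lesssim\|(s,v)\|_*$, and so $\|s\|\lesssim D\|(s,v)\|_*$.

Put $\Gamma=N/|\mathcal B|\asymp D$. The error state at time one is $(Wf-\Gamma\bar f\mathbf1,\ \alpha Wf)\in\mathcal X$. Its squared norm is at most

$$\langle(W-W^2)f,f\rangle+\|Wf\|^2\le\|f\|^2.$$

Step 2 now gives $\|s^f(t)-\Gamma\bar f\mathbf1\|\lesssim De^{-ct/D}\|f\|$, which is (8).

Let $f'=f-\bar f\mathbf1$. By linearity, $\hat x_i-\bar f=s_i^{f'}/s_i^{\mathbf1}$ whenever the denominator is nonzero. By (8) for the data $\mathbf1$, we have $s_i^{\mathbf1}(t)\ge\Gamma/2$ at all but $4C^2e^{-2crt}N$ nodes. Applying (8) to $f'$ and using Chebyshev's inequality gives statement 2). Once $t$ exceeds a large multiple of $r^{-1}\log N$, there are no exceptional denominators, and statement 3) follows. ∎

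## APPENDIX F
## PROOF OF THEOREM 2: COMMON FILTERS CANNOT ATTAIN THE RATE

We return to the original length units. Suppose that (9) holds as stated, and decrease $r_0$ if necessary so that Lemma 2 applies. Let $\gamma(r)$ be the smallest nonzero eigenvalue of $L$.

Fix $r_1<r_0$ and a small $\delta>0$. Choose finitely many radii running from $r_1$ to $r_0$, with consecutive ratios at most $1+\delta$. Build all the corresponding graphs on the same $N$ points. As $N\to\infty$, the following hold simultaneously with probability tending to one.

1) Inequality (9) holds at each chosen radius.

2) We have $\gamma(r)\lesssim r^2$, by taking a coordinate function in the Rayleigh quotient. By (10), $\gamma(r_0)\ge\gamma_0$ for a constant $\gamma_0>0$.

3) Between consecutive radii, every degree changes by a factor $1+O(\delta)$. The difference of the two weight matrices then has absolute row sums $O(\delta)$, so the two gaps differ by $O(\delta)$.

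Apply (9) to an eigenvector for $\gamma(r)$. We obtain, for a constant $c'>0$,

$$|p_t(1-\gamma)|\le Ce^{-c't\sqrt\gamma}\quad\text{for all }t\ge1,\tag{43}$$

on a set of values $\gamma$ that comes within $O(\delta+r_1^2)$ of every point of $[0,\gamma_0]$. The constants do not depend on $\delta$ or $r_1$. By continuity, (43) holds on all of $[0,\gamma_0]$.

This contradicts a known restriction on fast decreasing polynomials [24], and we include the short argument. The functions

$$g_t(x)=p_t\big(1-\gamma_0\sin^2(x/t)\big)$$

are entire of exponential type at most two and are bounded by $C$ on the real line. Hence $|g_t(x)|\le Ce^{2|\operatorname{Im}x|}$, and a subsequence converges locally uniformly to a function $g$ of exponential type with $g(0)=1$.

By (43), $g$ decays exponentially on the real line, so its Fourier transform is real analytic. By the Paley–Wiener theorem, that transform also has compact support. It must vanish identically, which contradicts $g(0)=1$. ∎
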